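# Optimal Anytime Rates for Memoryless Polynomial Safety Layers of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The action of a learned controller can be kept inside an ellipsoid by a chain of polynomial blocks, each of which receives only the proposed action and the previous feasible iterate. Findeisen et al. (2026) built such a layer and certified an error that decays like a power of the depth $N$. We determine how fast any layer with this architecture and blocks of bounded degree can approach the Euclidean projection. We fix the ellipsoid and a larger ellipsoid of proposals, use exact arithmetic, and require one sequence of blocks to serve all depths. Three rates occur. If every block maps the interior of the ellipsoid into itself, the best worst-case error is of order $1/N$. If only the iterates must be feasible and the coefficients are bounded, it is $\exp(-\Theta(\sqrt N))$ in every dimension $n\ge2$, but it remains $1/N$ if $n=1$ or if the blocks respect the symmetries of the ellipsoid. With unbounded coefficients it is $\exp(-\Theta(N))$. The upper bounds hold at every depth and the lower bounds at infinitely many depths, with constants that depend on the ellipsoids and the layer. For the original penalty layer with coefficients fixed in advance, whose degrees may grow, no admissible schedule improves on $\log N/N$.

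**Keywords:** safety filters, hard output constraints, algorithm unrolling, invariance, lower bounds, polynomial approximation

## 1 Introduction

A safety layer moves the proposal of a neural network into a feasible set. When the layer is an unrolled iteration, its depth sets the latency, and one would like to cut it after any block. Findeisen et al. (2026) obtain such a layer for an ellipsoid from the polynomial penalty iteration of Schlor et al. (2025). Every block leaves the ellipsoid invariant. For their schedule, the certified distance to the projection is of order $N^{-1/2}$ at best, and the exponent deteriorates as the range of proposals grows. In their flight simulations, the version with coefficients fixed in advance was too conservative at the chosen depth.

We ask whether this slowness comes from the penalty, from invariance, or from the architecture. We keep the architecture, in which nothing but the feasible iterate and the proposal passes between blocks, and allow arbitrary polynomial blocks. Table 1 gives the answer. Invariance of the interior alone forces the rate $1/N$. Without invariance, bounded coefficients still exclude a geometric rate, yet they allow a rate faster than every power of $N$. The layer that achieves it stores a number in its own tangential error, amplifies that error, and reads the number back.

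**Table 1.** Best rates for memoryless layers of bounded degree (Theorem 1). All iterates are feasible in every row.

| Requirement on the blocks | $n=1$ | $n\ge2$ |
|---|---|---|
| Interior of the ellipsoid invariant | $1/N$ | $1/N$ |
| Bounded coefficients, symmetric | $1/N$ | $1/N$ |
| Bounded coefficients | $1/N$ | $\exp(-\Theta(\sqrt N))$ |
| Arbitrary coefficients | $\exp(-\Theta(N))$ | $\exp(-\Theta(N))$ |

The closest lower bounds we know concern particular algorithms. Entropic mirror descent can slow to $1/N$ at a boundary solution (Azizian et al., 2024), and gradient descent needs unbounded steps for an anytime rate $o(1/N)$ (Kornowski and Shamir, 2024). Our bounds do not prescribe the form of the update. Composite polynomials approximate $|x|$ at a geometric rate (Cheon et al., 2020; Yeon, 2025), but they iterate a sign or an inverse square root and form the approximant afterwards. Root-exponential rates are familiar from rational approximation, where they refer to the degree (Newman, 1964). Our constructions borrow neighborhoods of a central path from interior methods (Forsgren et al., 2002) and the use of coordinates as registers from narrow networks (Kidger and Lyons, 2020). Here there is no spare coordinate, since all of them must converge to the projection. Radial scaling (Tordesillas et al., 2023) and the proposal-dependent coefficients of Findeisen et al. use nonpolynomial operations and lie outside our model.

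Section 2 states the classification and proves the lower bounds. Section 3 constructs layers that attain them.

## 2 Lower bounds for safety layers without memory

Let $M\in\mathbb R^{n\times n}$ be positive definite with extreme eigenvalues $\lambda_-\le\lambda_+$, and let $g(u)=u^\top Mu$. After a translation, the feasible set is $\mathcal C=\{g\le1\}$. The proposals $z$ lie in $\mathcal Z=\{g<R^2\}$ for some $R>1$. Write $P$ for the Euclidean projection onto $\mathcal C$ and $s=1-g$ for the slack.

### 2.1 Layers and their three rates

A *layer* is a sequence of polynomial maps $F_1,F_2,\ldots$ such that the iterates

$$u_0(z)=0,\qquad u_{\ell+1}(z)=F_{\ell+1}(u_\ell(z),z)\tag{1}$$

lie in $\mathcal C$ for all $z\in\mathcal Z$. The coefficients may depend on $M$, $R$ and $\ell$. The error at depth $N$ is

$$e_N=\sup_{z\in\mathcal Z}\|u_N(z)-P(z)\|.$$

We call a layer

- *invariant* if every block maps $\mathcal C\times\mathcal Z$ into $\mathcal C$, and *strictly invariant* if every block also maps $\operatorname{int}\mathcal C\times\mathcal Z$ into $\operatorname{int}\mathcal C$;
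- *bounded* if the degrees and coefficients of its blocks are bounded uniformly in $\ell$;
- *symmetric* if $F_\ell(Qu,Qz)=QF_\ell(u,z)$ for every orthogonal $Q$ that commutes with $M$.

Blocks with square activation, bounded size and bounded weights give a bounded layer. An invariant layer of bounded degree is bounded, by equivalence of norms on polynomials. A block written in terms of $u$, $z$, $M$ and inner products is symmetric.

**Theorem 1 (Three rates).** *For every $M$ and $R>1$, the following hold for layers whose blocks have uniformly bounded degree. The constants $c,C>0$ depend on $M$, $R$ and the layer.*

*(a) Every strictly invariant layer satisfies $\limsup_N Ne_N>0$. So does every bounded layer that is symmetric or has $n=1$. Some strictly invariant symmetric layer has $e_N=O(1/N)$.*

*(b) Every bounded layer has $e_N\ge\exp(-C\sqrt N)$ for infinitely many $N$. If $n\ge2$, some layer with at most $2n+4$ distinct blocks has $e_N=O(\exp(-c\sqrt N))$.*

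*(c) Every layer has $e_N\ge c\exp(-CN)$ for all $N$. Some layer has $e_N=O(\exp(-cN))$.*

### 2.2 The penalty layer under every schedule

With coefficients fixed in advance, the layer of Findeisen et al. is

$$u_{\ell+1}=u_\ell-\gamma_\ell\big[u_\ell-z+2m\,g(u_\ell)^{k_\ell-1}Mu_\ell\big].\tag{2}$$

Here $m\ge(R-1)/(2\lambda_-)$, the $k_\ell$ are positive integers, and $0<\gamma_\ell\le[1+\kappa(2k_\ell-1)]^{-1}$ with $\kappa=2m\lambda_+$. For $k_\ell=\ell+1$, the largest steps and $\kappa>1$, they prove $e_N=O(N^{-1/(2\kappa)})$. This order is exact, and no schedule reaches $1/N$, even if it is tuned to the depth.

**Proposition 2 (Limit of the penalty layer).** *For fixed $m$, and uniformly over all admissible $k_\ell$ and $\gamma_\ell$, the layer (2) satisfies*

$$e_N\ge(1-o(1))\,\frac{\kappa}{\sqrt{\lambda_+}}\,\frac{\log N}{N}.$$

*For $k_\ell=\ell+1$ it also satisfies $e_N\ge cN^{-1/(2\kappa)}$.*

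*Proof.* Take $z$ with $Mz=\lambda_+z$ and $g(z)=1$, so that $P(z)=z$ and $\|z\|=\lambda_+^{-1/2}$. Then $u_\ell=(1-\delta_\ell)z$ with $\delta_0=1$. With $p=2k_\ell-1$, a step reads

$$\delta^+=(1-\gamma_\ell)\delta+\gamma_\ell\kappa(1-\delta)^p .$$

It keeps $\delta$ in $(0,1]$ and gives $1/\delta^+\le(1+1/(\kappa p))/\delta$. Multiplying these factors for $p=2\ell+1$ proves the second claim.

Let $0<t<\min(1,\kappa)$. If $\delta>t$, then $1/\delta^+\le(1+1/\kappa)/t$. If $\delta^+<\delta\le t$, then $\kappa(1-\delta)^p<t$. Since $-\log(1-\delta)\le\delta/(1-t)$, this forces $p\delta\ge(1-t)\log(\kappa/t)$. Each step raises $1/\delta$ by at most $1/(\kappa p\delta)$, so

$$\frac1{\delta_N}\le\frac{1+1/\kappa}{t}+\frac{N}{\kappa(1-t)\log(\kappa/t)} .$$

Choose $t=(\log N)^2/N$. ∎

### 2.3 Invariance, symmetry and bounded coefficients

The general bounds come from the kink of $P$ at the boundary. Let $a$ be an eigenvector of $M$ with $g(a)=1$, and dilate coordinates so that $\|a\|=1$. Put

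$$U_\ell(x)=u_\ell((1+x)a),\qquad \phi_\ell(x)=a^\top U_\ell(x)-1,\qquad x_0=\tfrac12\min(1,R-1).$$

For real $|x|\le x_0$,

$$\|U_\ell(x)-a-\min(x,0)\,a\|\le e_\ell .\tag{3}$$

In particular, $2\phi_\ell(0)-\phi_\ell(h)-\phi_\ell(-h)\ge h-4e_\ell$ for $0<h\le x_0$. Hence

$$|\phi_\ell''|\le B\text{ on }[-h,h],\quad h\le\min\{x_0,1/(2B)\}\quad\Longrightarrow\quad e_\ell\ge h/8.\tag{4}$$

We also use Markov's inequality. A polynomial $f$ of degree $d$ on a convex body of minimal width $w$ satisfies $\max\|\nabla f\|\le4d^2w^{-1}\max|f|$ (Wilhelmsen, 1974). If the blocks have degree at most $d\ge1$, then $\deg\phi_N\le d^N$ and $|\phi_N|\le2$. Markov's inequality and (4) give $e_N\ge cd^{-4N}$. This standard degree argument proves the lower bound in Theorem 1(c).

In the next two proofs, $C$ is independent of the parameters $\eta$ and $i$. The first theorem allows growing degrees. Its idea is that an invariant block cannot shrink the slack of a boundary proposal much faster than that of a nearby interior proposal, and the latter slack must persist.

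**Theorem 3 (Cost of invariance).** *Suppose $\deg F_\ell=O(\ell^\beta)$ with $\beta\ge0$, and let $p=1+4\beta$. A strictly invariant layer satisfies $\limsup_N N^pe_N>0$. An invariant layer satisfies $\limsup_N N^qe_N>0$ for some finite $q$ that depends on the layer.*

*Proof.* The polynomial $\Phi_\ell(u,x)=s(F_\ell(u,(1+x)a))$ takes values in $[0,1]$ on $\mathcal C\times[-x_0,x_0]$. By Markov's inequality, its Hessian there has norm at most $K_\ell=C\ell^{4\beta}$.

Consider points $\zeta=(u,x)$ and $\zeta'=(u',x')$ with $|x|,|x'|\le x_0/3$, $s(u')>0$ and $0\le s(u)\le s(u')/2$. For $\theta\in[0,1/2]$ define $\zeta''=(u'',x'')$ by $\zeta=\theta\zeta'+(1-\theta)\zeta''$. Then $|x''|\le x_0$ and

$$s(u)=\theta s(u')+(1-\theta)s(u'')+\frac{\theta}{1-\theta}\,g(u-u').$$

Thus $s(u'')\ge0$ at $\theta=0$ and $s(u'')\le0$ at $\theta=1/2$. Choose $\theta$ with $s(u'')=0$. Invariance gives $\Phi_\ell(\zeta'')\ge0$. The Hessian bound on the segment $[\zeta',\zeta'']$ and the identity above yield

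$$\Phi_\ell(\zeta)\ge\theta\big[\Phi_\ell(\zeta')-K_\ell\|\zeta-\zeta'\|^2\big],\qquad \theta\ge\frac{s(u)}{s(u')+2g(u-u')} .\tag{5}$$

We may assume $\ell^pe_\ell\to0$, since otherwise both claims hold. Fix a small $\eta>0$. For large $i$ put $H=\eta i^{-p}$, so that $e_\ell\le\eta H$ for $\ell\ge i$. Write $s_\ell(x)=s(U_\ell(x))$. For $0\le x\le H$ and $\ell\ge i$, (3) gives

$$s_\ell(x)\le Ce_\ell\le C\eta H,\qquad s_\ell(-H)=2H(1+O(\eta)).$$

The points $\zeta=(U_\ell(x),x)$ and $\zeta'=(U_\ell(-H),-H)$ are within $CH$ of each other. Since $H\le\eta/i$ and $K_{2i}H\le C\eta/i$, applying (5) to $\Phi_{\ell+1}$ shows

$$\frac{s_{\ell+1}(x)}{s_{\ell+1}(-H)}\ge\Big(1-\frac{C\eta}{i}\Big)\frac{s_\ell(x)}{s_\ell(-H)},\qquad i\le\ell<2i .$$

For small $\eta$, the product of these inequalities gives $s_{2i}(x)\ge\frac23s_i(x)$. Fix a large $i$ and iterate. For $N=2^ki$ and $0\le x\le\eta N^{-p}$,

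$$Ce_N\ge s_N(x)\ge(2/3)^ks_i(x).\tag{6}$$

Strict invariance gives $s_i(0)>0$. Then $Ne_N\to\infty$ along these depths, contrary to our assumption.

For an invariant layer, $s_i$ is a polynomial that is nonnegative near $0$ and positive at $-H$. Hence there is an integer $b\ge0$ with $s_i(x)\ge cx^b$ for small $x>0$. Taking $x=\eta N^{-p}$ in (6) gives $e_N\ge cN^{-1-pb}$ for large $k$. ∎

Without invariance, the same barrier holds when the iterates cannot leave a line.

**Theorem 4 (Cost of symmetry).** *A bounded layer that is symmetric or has $n=1$ satisfies $\limsup_N Ne_N>0$.*

*Proof.* In both cases $U_\ell(x)\in\mathbb Ra$. For a symmetric layer this follows by taking $Q=2aa^\top-I$. Thus $\phi_{\ell+1}(x)=f_\ell(\phi_\ell(x),x)$, where the polynomials $f_\ell$ have uniformly bounded second derivatives on $[-2,0]\times[-x_0,x_0]$.

Suppose $\ell e_\ell\to0$. Fix a small $\eta>0$. For large $i$ put $H=\eta/i$, so that $e_\ell\le\eta H$ for $\ell\ge i$. By (3),

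$$\Delta_\ell:=2\phi_\ell(0)-\phi_\ell(H)-\phi_\ell(-H)=H(1+O(\eta)).$$

The points $(\phi_\ell(x),x)$ with $|x|\le H$ are within $CH$ of one another. Taylor expansion at any one of them gives $\Delta_{\ell+1}=\partial_1f_\ell(\phi_\ell(x),x)\Delta_\ell+O(H^2)$. Therefore

$$|\partial_1f_\ell(\phi_\ell(x),x)|\le(1+CH)\,\Delta_{\ell+1}/\Delta_\ell,\qquad |x|\le H.$$

Let $B_\ell=\max_{[-H,H]}|\phi_\ell''|$. A difference quotient with step $h\le H$ inside this interval gives $|\phi_\ell'|\le1+2H/h+hB_\ell$. Taking $h=\min(H,\sqrt{H/B_\ell})$ shows $|\phi_\ell'|^2\le C(1+HB_\ell)$. By the chain rule, $\phi_{\ell+1}''=\partial_1f_\ell\cdot\phi_\ell''+O(1+|\phi_\ell'|^2)$, so

$$B_{\ell+1}\le(1+CH)\frac{\Delta_{\ell+1}}{\Delta_\ell}B_\ell+C .$$

The ratios telescope. For small $\eta$ we obtain $B_{2i}\le\frac32B_i+Ci$.

The interval shrinks when $i$ doubles, so this estimate can be iterated. For fixed large $i$ and $N=2^ki$, it gives $|\phi_N''|\le C'N$ on $[-\eta/N,\eta/N]$, with $C'$ independent of $k$. Then (4) gives $e_N\ge c/N$, a contradiction. ∎

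A general bounded layer can leave the axis. However, while its state has size $\varepsilon$, it needs about $\log(1/\varepsilon)$ blocks to produce a substantial nonlinear effect. The next proof expresses this through complex proposals.

**Theorem 5 (Cost of bounded coefficients).** *For every bounded layer there is $K\ge2$ with $\limsup_N K^{12\sqrt N}e_N>0$.*

*Proof.* For $x\in\mathbb C$ let $V_\ell(x)=(U_\ell(x)-U_\ell(0),x)\in\mathbb C^{n+1}$. The points $U_\ell(0)$ lie in $\mathcal C$, and the blocks are uniformly Lipschitz on bounded complex sets. Hence there is $K\ge2$ with

$$\|V_\ell(x)\|\le1\quad\Longrightarrow\quad\|V_{\ell+1}(x)\|\le K\|V_\ell(x)\|.\tag{7}$$

Suppose $K^{12\sqrt N}e_N\to0$. Choose $k_0\ge1$ with $e_{k^2}\le K^{-6k}/4$ for $k\ge k_0$. Put $\omega_k=bK^{-6k}$, where $0<b\le\min(x_0,K^{-6}/4)$. We claim that

$$\|V_{k^2}(x)\|\le K^{-3k}\qquad\text{for }|x|\le\omega_k,\ k\ge k_0.\tag{8}$$

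Since $V_\ell(0)=0$, this holds at $k_0$ if $b$ is small.

Assume (8) at $k$, and let $V=V_{(k+1)^2}$. There are $2k+1\le3k$ intervening blocks, so (7) gives $\|V\|\le1$ on the disc $|x|\le\omega_k$. On its real diameter, (3) gives

$$\|V\|\le2\omega_k+2e_{(k+1)^2}\le K^{-6(k+1)}.$$

In either half disc, the harmonic measure of the diameter at $x$ is $2\vartheta/\pi-1$, where $\vartheta$ is the angle that the diameter subtends at $x$. For $|x|\le\omega_k/3$ we have $\vartheta\ge\pi-2\arcsin(1/3)>3\pi/4$, so this measure exceeds $1/2$. Since $\log\|V\|$ is subharmonic, $\|V\|\le K^{-3(k+1)}$ there. As $\omega_{k+1}\le\omega_k/3$, this proves (8).

Cauchy's estimate now gives $|\phi_{k^2}''|\le8/\omega_k^2$ for $|x|\le\omega_k/2$. By (4) with $h=\omega_k^2/16$, we get $e_{k^2}\ge b^2K^{-12k}/128$, a contradiction. ∎

Theorems 3–5 prove the lower bounds in Theorem 1(a) and (b).

**Remark 6 (Accuracy at all depths).** These three proofs use the accuracy of intermediate outputs. They limit any certificate that holds at all depths of one layer. They do not apply to a network designed for a single depth, or to one that carries additional hidden state.

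## 3 Layers that attain the three rates

The mechanism is easiest to see for $|x|$ on $[-1,1]$. The classical iteration $p^+=p+(x^2-p^2)/2$ from $p_0=0$ has error $O(1/N)$ (Rudin, 1976, Chapter 7, Exercise 23). Consider instead a squared residual with a growing gain,

$$p_0=1,\qquad p_{j+1}=p_j-\tfrac12\,4^j\,(p_j^2-x^2)^2 .$$

Put $\delta_j=p_j-|x|$ and $y_j=\frac124^j\delta_j(\delta_j+2|x|)^2$. Then $y_0\in[0,1]$ and $\delta_{j+1}=(1-y_j)\delta_j$. By induction, $0\le y_{j+1}\le4y_j(1-y_j)\le1$. Hence $0\le\delta_j^3\le2\cdot4^{-j}$.

We extend this logistic recursion to ellipsoids. We then simulate the gain of step $j$ by $O(j)$ bounded blocks, which accounts for the square root in Theorem 1(b).

### 3.1 Blocks and rounds

For a point $u$ and a proposal $z$ define

$$r=z-u,\quad \rho=\|r\|,\quad \nu=Mu,\quad D=\|\nu\|^2I-\nu\nu^\top,\quad \tau=Dr,\quad W=s^2\rho^2 .$$

The vector $\tau$ is the scaled part of the residual $r$ that is tangent to the level set of $g$. Both $\tau$ and $W$ are polynomials that vanish at $u=P(z)$. Let $\mathbf 1_i$ be the $i$th coordinate vector. With small parameters $\gamma$ and $\epsilon$, we use the following blocks of degree at most eight:

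$$\begin{aligned}
\mathrm{Align}(u)&=u+\gamma\tau-\gamma^2g(\tau)u, &\qquad \mathrm{Write}_i(u)&=u-WD\mathbf 1_i,\\
\mathrm{Step}(u)&=u+\epsilon^3sr, & \mathrm{Grow}(u)&=u-\epsilon^4\tau,\\
\mathrm{Push}_\Lambda(u)&=u+\Lambda W\nu, & \mathrm{Read}_i(u)&=u+\tau_i\nu .
\end{aligned}$$

Let $L=\lceil\epsilon^{-4}\rceil$. Each layer begins with one polynomial block $u_1=S(z)$, chosen in Section 3.3, and continues in rounds $j=0,1,\ldots$

- **Layer I.** Apply Align $L$ times, then Step.
- **Layer II** (for $n\ge2$). For $i=1,\ldots,n$ in turn, apply Align $j+L$ times, then $\mathrm{Write}_i$, then Grow $j$ times, then $\mathrm{Read}_i$. Finish with Step.
- **Layer III.** Apply Align $L$ times, then $\mathrm{Push}_\Lambda$ with $\Lambda=(1+\epsilon^4)^j$, then Step.

**Theorem 7 (Feasibility and rates).** *For every $M$ and $R>1$ one can choose $\gamma$, $\epsilon$ and $S$ so that all iterates of these layers lie in $\operatorname{int}\mathcal C$. Layer I is strictly invariant and symmetric and has $e_N=O(1/N)$. Layer II has $e_N=O(\exp(-c\sqrt N))$. Layer III has $e_N=O(\exp(-cN))$.*

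This gives the upper bounds in Theorem 1. In the proof we first fix $\gamma$ in terms of $M$ and $R$, then take $\epsilon$ small, and choose $S$ last. Until the final count of blocks, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $M$ and $R$.

### 3.2 Local estimates

Let $(u,z)\in\mathcal C\times\mathcal Z$ and $\chi=\gamma^2g(\tau)$. For small $\gamma$ we have $\chi<1$ and $\gamma\|D\|\le1$. Since $\nu^\top\tau=0$, we have $g(\mathrm{Align}(u))=(1-\chi)^2g(u)+\chi$. Therefore

$$(1-\chi)s\le s(\mathrm{Align}(u))\le s+\chi .\tag{9}$$

Align changes $\rho^2$ by $-2\gamma r^\top\tau+O(\gamma^2\|\tau\|^2)$, and $\|\nu\|^2r^\top\tau=\|\tau\|^2$. So it does not increase $\rho$ if $\gamma$ is small. Step multiplies $s$ by $1+O(\epsilon^3)$. Thus Align and Step preserve the interior, and both are symmetric.

Call $z$ *outer* if $g(z)\ge1/2$ and *inner* otherwise. Put

$$\delta=\min(s,\rho),\qquad Y=\delta\max(s,\rho)^2,$$

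so that $W=Y\delta$ and $\delta^3\le Y$. For outer $z$, call $u$ *central* if

$$s>0,\qquad \nu^\top r>0,\qquad \|\tau\|\le\epsilon^2\delta,\qquad Y\le\epsilon^3 .$$

Where $\nu\ne0$, let

$$\mu=\nu^\top r/\|\nu\|^2,\qquad A=D(I+\mu M)D/\|\nu\|^2 .$$

Then $r=\mu\nu+\tau/\|\nu\|^2$. On the set where $1/4\le g(u)\le1$ and $\mu\ge0$, the symmetric matrix $A$ annihilates $\nu$, and its eigenvalues on $\nu^\perp$ lie in an interval $[c,C]$ independent of $\gamma$. We also require $\gamma\|A\|\le1$ on this set.

**Lemma 8 (Moves near a central point).** *Let $z$ be outer and $\bar u$ central. Bars denote values at $\bar u$. Let $\mathcal N$ be the closed ball of radius $\epsilon\bar\delta$ about $\bar u$.*

*(i) On $\mathcal N$ we have $s/\bar s=1+O(\epsilon)$, $\rho/\bar\rho=1+O(\epsilon)$, $\nu^\top r>0$ and $\|u-P(z)\|\le C\bar\delta$.*

*(ii) A move $\xi$ within $\mathcal N$ changes $s$ by $-2\bar\nu^\top\xi+O(\epsilon\|\xi\|)$ and $\rho$ by $-\bar\nu^\top\xi/\|\bar\nu\|+O(\epsilon\|\xi\|)$. If $\xi$ is orthogonal to $\nu$ at its starting point, it changes $\tau$ by $-\bar A\xi+O(\epsilon\bar\delta\|\xi\|)$.*

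*(iii) Suppose $\|u-\bar u\|\le\epsilon\bar\delta/2$ and $\|\tau\|\le\epsilon^2\bar\delta$. Then $k$ Align blocks multiply $\|\tau\|$ by at most $(1-c)^k$. Their moves have total length at most $C\epsilon^2\bar\delta$, and they increase $s$ by at most $C\epsilon^4\bar\delta^2$ in total.*

*Proof.* Since $\bar\delta\le\epsilon$, the point $\bar u$ is close to the boundary or to $z$. Hence $g\ge1/4$ on $\mathcal N$. The functions $s$, $\rho$ and $\tau$ are Lipschitz, which gives the two ratios in (i) and $\|\tau\|\le C\epsilon\bar\delta$. Also $r=\bar\mu\bar\nu+O(\epsilon\bar\delta)$ with $\bar\mu>0$, so $r/\rho=\bar\nu/\|\bar\nu\|+O(\epsilon)$. This gives $\nu^\top r>0$. It also gives the first sentence of (ii), because $\nabla s=-2\nu$ and $\nabla\rho=-r/\rho$.

Since $P$ is nonexpansive and $P(\bar u)=\bar u$, we have $\|\bar u-P(z)\|\le\bar\rho$. Next let $\hat u=\bar u/\sqrt{g(\bar u)}$ and $\hat z=\hat u+\bar\mu M\hat u$. Then $P(\hat z)=\hat u$ and $\|\hat u-\bar u\|\le C\bar s$. Moreover, $\|\hat z-z\|\le C(\bar s+\|\bar\tau\|)\le C\bar s$. Hence $\|\bar u-P(z)\|\le C\bar s$ as well, which completes (i).

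The derivative of $\tau$ in the direction $\xi$ is

$$-D\xi+2(\nu^\top M\xi)r-(\nu^\top r)M\xi-(r^\top M\xi)\nu=-D(I+\mu M)\xi+O(\|\tau\|\|\xi\|),$$

where we substituted $r=\mu\nu+\tau/\|\nu\|^2$. For $\xi\perp\nu$ this shows

$$\tau(u+\xi)=\tau-A\xi+O\big(\|\xi\|(\|\tau\|+\|\xi\|)\big).\tag{10}$$

Since $A-\bar A=O(\epsilon\bar\delta)$ on $\mathcal N$, (ii) follows.

By (10), Align maps $\tau$ to $(I-\gamma A)\tau+O(\|\tau\|^2)$. On $\mathcal N$ this has norm at most $(1-c)\|\tau\|$. The move has length $O(\|\tau\|)$, and by (9) it raises $s$ by at most $C\|\tau\|^2$. Summing the geometric series shows that the iterates stay in $\mathcal N$ and proves (iii). ∎

### 3.3 Proof of Theorem 7

**Outer proposals.** Set $\Lambda_j=1$ for Layer I and $\Lambda_j=(1+\epsilon^4)^j$ for Layer III. For Layer II set $\Lambda_j=(1+\epsilon^4\|A^\star\|)^j$, where $A^\star$ is the value of $A$ at $u=P(z)$. There $c\le\|A^\star\|\le C$, because $n\ge2$.

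We show by induction that round $j$ starts at a central point $\bar u$ with

$$y:=\Lambda_j\bar Y\le\epsilon^3 .\tag{11}$$

The choice of $S$ will ensure this for $j=0$. Note that $\Lambda_j\bar W=y\bar\delta$.

The estimates below hold while the iterates remain within $\epsilon\bar\delta/2$ of $\bar u$. They bound the total length of the moves by $C\epsilon^2\bar\delta$. By induction over the moves, they therefore hold throughout the round.

*Layer I.* The Align blocks leave $\|\tau\|\le\epsilon^4\bar\delta$, do not raise $\rho$, and raise $s$ by at most $C\epsilon^4\bar\delta^2$. Step has length $\epsilon^3s\rho=O(\epsilon^3\bar\delta)$. By Lemma 8(ii), it lowers both $s$ and $\rho$ by at least $c\epsilon^3\bar\delta^2$. Thus $Y$ decreases, and the value of $\delta$ after the round satisfies

$$\delta^+\le\bar\delta-c\epsilon^3\bar\delta^2 .\tag{12}$$

*Layer III.* The additional Push moves by $y\bar\delta\,\bar\nu+O(\epsilon^4\bar\delta)$. By Lemma 8(ii),

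$$\text{the round lowers both }s\text{ and }\rho\text{ by at least }(cy-C\epsilon^4)\bar\delta .\tag{13}$$

*Layer II.* We show that (13) holds here too. By (11), $\bar\delta\le\Lambda_j^{-1/3}\le\exp(-c\epsilon^4j)$, so $\epsilon^4j\bar\delta\le C$. Put $\alpha=1+\epsilon^4\|\bar A\|$. Lemma 8(i) gives $\|\bar A-A^\star\|\le C\bar\delta$, and hence

$$c\Lambda_j\le\alpha^j\le C\Lambda_j .$$

Suppose the pass with index $i$ starts with $\|\tau\|\le\epsilon^2\bar\delta$, as the first pass does. Its Align blocks leave

$$\|\tau\|\le(1-c)^{j+L}\bar\delta\le\epsilon^4\alpha^{-j}\bar\delta .$$

We have $\bar A\bar D=\|\bar\nu\|^2\bar A$ and $\bar W\le C\epsilon^3\alpha^{-j}\bar\delta$. On $\mathcal N$ we also have $W=\bar W(1+O(\epsilon))$ and $D=\bar D+O(\epsilon)$. By Lemma 8(ii), the value of $\tau$ after $\mathrm{Write}_i$ is therefore

$$\tau^{(0)}=\bar W\|\bar\nu\|^2\bar A\mathbf 1_i+O(\epsilon^4\alpha^{-j}\bar\delta),\qquad \|\tau^{(0)}\|\le C\epsilon^3\alpha^{-j}\bar\delta .$$

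The Grow blocks give

$$\tau^{(k+1)}=(I+\epsilon^4\bar A)\tau^{(k)}+O(\epsilon^5\bar\delta\|\tau^{(k)}\|).$$

Since $\epsilon^5j\bar\delta\le C\epsilon$, we get $\|\tau^{(k)}\|\le2\alpha^k\|\tau^{(0)}\|$ for $k\le j$. The accumulated remainder is $O(\epsilon^5j\bar\delta\,\alpha^j\|\tau^{(0)}\|)=O(\epsilon^4\bar\delta)$. Thus

$$\tau^{(j)}=\bar W\|\bar\nu\|^2G\mathbf 1_i+O(\epsilon^4\bar\delta),\qquad G=(I+\epsilon^4\bar A)^j\bar A .$$

Because $\alpha-1\ge c\epsilon^4$, the Write and Grow moves have total length at most

$$C\bar W+2\epsilon^4\|\tau^{(0)}\|\sum_{k<j}\alpha^k=O(\epsilon^3\bar\delta).$$

Each is orthogonal to the current normal $\nu=\bar\nu+O(\epsilon)$. By Lemma 8(ii), together they change $s$ and $\rho$ by $O(\epsilon^4\bar\delta)$.

Finally, $\mathrm{Read}_i$ moves by $\bar W\|\bar\nu\|^2G_{ii}\,\bar\nu+O(\epsilon^4\bar\delta)$, which has length $O(\epsilon^3\bar\delta)$. It leaves $\|\tau\|\le C\epsilon^3\bar\delta\le\epsilon^2\bar\delta$, as the next pass requires.

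The $n$ Read moves sum to $\bar W\|\bar\nu\|^2(\operatorname{tr}G)\bar\nu+O(\epsilon^4\bar\delta)$. Since $G\succeq0$,

$$\bar W\operatorname{tr}G\ge\bar W\alpha^j\|\bar A\|\ge cy\bar\delta .$$

Lemma 8(ii), together with the estimates for Align and Step, now gives (13).

*Closing the induction.* In Layers II and III, (13) and $Y=\delta\max(s,\rho)^2$ give

$$\Lambda_{j+1}Y^+\le(1+C\epsilon^4)\,y(1-cy)\le(1+C\epsilon^4)\,\epsilon^3(1-c\epsilon^3)\le\epsilon^3 .$$

In all three layers the round ends in $\mathcal N$ with $\|\tau\|\le C\epsilon^3\bar\delta\le\epsilon^2\delta^+$. Its end point is therefore central and satisfies (11).

By Lemma 8(i), every iterate of round $j$ is strictly feasible and within $C\bar\delta$ of $P(z)$. For Layer I, (12) gives $\bar\delta\le C/(\epsilon^3j)$. For the other two layers, (11) gives $\bar\delta\le\exp(-c\epsilon^4j)$.

**Inner proposals.** Here $P(z)=z$, the error is $\rho$, and every block of a round fixes $u=z$. Let $D_z$ be the value of $D$ at $u=z$. The blocks have the following Jacobians at that point:

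| Align | Step | Push, Write | Grow | $\mathrm{Read}_i$ |
|---|---|---|---|---|
| $I-\gamma D_z$ | $(1-\epsilon^3s(z))I$ | $I$ | $I+\epsilon^4D_z$ | $I-Mz\,\mathbf 1_i^\top D_z$ |

One pass of Layer II has Jacobian $(I-Mz\,\mathbf 1_i^\top D_z)J$, where

$$J=(I+\epsilon^4D_z)^j(I-\gamma D_z)^{j+L}.$$

For $\epsilon^4\le\gamma$ we have $0\preceq J\preceq(I-\gamma D_z)^L$. These matrices commute with $D_z$, so $\|J\|\le1$ and $\|D_zJ\|\le1/(\gamma L)$. Thus the Jacobian of the pass has norm at most $1+C\epsilon^4$. Since $s(z)\ge1/2$, the Jacobian of a whole round has norm at most $1-\epsilon^3/3$ in each layer.

Round $j$ has $m_j\le C(j+L)$ blocks. Let $\Gamma_j=C(1+C\epsilon^4)^j\ge1$ with $C$ large. Every product of consecutive Jacobians within the round then has norm at most $\Gamma_j$. On $\mathcal C$, each block differs from its linearization by at most $\Gamma_j\rho^2$.

Suppose the round starts with error $\rho_j$, where

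$$4m_j\Gamma_j^4\rho_j\le\epsilon^3/12 .\tag{14}$$

While the errors stay below $2\Gamma_j\rho_j$, the accumulated remainder is at most $m_j\Gamma_j^2(2\Gamma_j\rho_j)^2\le\epsilon^3\rho_j/12$. By induction over the blocks, all errors in the round are at most $2\Gamma_j\rho_j\le\epsilon^3$. The iterates are thus strictly feasible, and $\rho_{j+1}\le(1-\epsilon^3/4)\rho_j$.

For small $\epsilon$, the sequence $m_j\Gamma_j^4(1-\epsilon^3/4)^j$ is bounded. Hence there is $\rho_*>0$, independent of $z$, such that $\rho_0\le\rho_*$ implies (14) for all $j$. The errors in round $j$ are then $O(\exp(-c\epsilon^3j))$.

**The first block.** We have $P(z)=(I+\mu^\star M)^{-1}z$ with the continuous multiplier $\mu^\star=P(z)^\top(z-P(z))\ge0$. For $\sigma>0$ let

$$S_\sigma(z)=(I+(\mu^\star+\sigma)M)^{-1}z .$$

At $u=S_\sigma(z)$ we have $s>0$, $r=(\mu^\star+\sigma)\nu$ and $\tau=0$. As $\sigma\to0$, the map $S_\sigma$ tends uniformly to $P$, and $s\rho=0$ at $P(z)$.

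For small $\sigma$, the point $S_\sigma(z)$ is therefore central when $1/2\le g(z)\le R^2$, and it has $\rho<\rho_*$ when $g(z)\le1/2$. All the inequalities involved are strict, and both sets are compact. By the Weierstrass theorem, they also hold for a sufficiently close polynomial approximation $S$. Averaging $Q^\top S(Qz)$ over the orthogonal $Q$ that commute with $M$ makes $S$ symmetric without increasing its distance from $S_\sigma$. This block ignores $u$ and takes values in $\operatorname{int}\mathcal C$, so Layer I is strictly invariant.

**Counting blocks.** Now $\epsilon$ and $S$ are fixed. The rounds of Layers I and III have constant length, so block $N$ lies in a round $j=\Theta(N)$. Round $j$ of Layer II has $n(2j+L+2)+1$ blocks, so there $j=\Theta(\sqrt N)$. The bounds above give the three rates. Layer II uses only $S$, Align, Step, Grow and the $2n$ Write and Read blocks. ∎

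## 4 Conclusion

For memoryless polynomial safety layers of bounded degree, the best rate that can be certified at all depths depends on what is required of the blocks. Invariance of the interior limits it to $1/N$, and the fixed-coefficient penalty layer loses at least a further logarithmic factor. Bounded coefficients allow a root-exponential rate, but only in dimension at least two and only for blocks that break the symmetry of the ellipsoid. A geometric rate is possible and requires unbounded coefficients.

The constructions establish the rates and are not tuned for deployment. They assume exact arithmetic and a fixed ellipsoid, and their constants and the degree of the first block depend on $M$ and $R$. Two questions remain open. For invariant layers that may send interior points to the boundary, Theorem 3 excludes superpolynomial convergence but does not determine the exponent when $n\ge2$. We also do not know whether a single repeated block can improve on $1/N$ in these dimensions.

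### Generative AI use

This paper, including its proofs, was written by an AI system (Claude, Anthropic). The proofs have not been machine-checked.
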